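# From Retention to Memory: The Price of Updating Predictions Incrementally

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that predicts well from a stream must retain almost all the information its data carry about the joint distribution of future labels. How much memory does this take? We answer the question up to constant factors for labels drawn from an unknown distribution on $d+1$ values. The least cumulative KL-divergence from the posterior predictive that an incremental agent with $S$ states can attain over $T$ steps is of order

$$\frac{T}{S^{2/d}}+\Big(\frac{T^{d+1}}{S^2}\Big)^{\frac1{2d+3}}+\log\frac{T^d}{S}$$

for all $S$ up to a constant fraction of $T^d$. For a coin, this is $T/S^2+(T/S)^{2/5}$. Bounded loss therefore takes $d\log T$ nats of memory, twice what accurate joint predictions at any one time require. The agent that attains the bound periodically erases correct digits of its estimate and relearns them, least significant first.

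## 1 Introduction

Consider an agent that observes labels one at a time and predicts each before it arrives. The agent cannot revisit old data. It keeps a parameter and revises it after every observation.

Wen et al. (2021) proved that such an agent cannot ignore joint distributions, even when it is scored only on marginals. If its cumulative KL-divergence from the posterior predictive is at most $\epsilon$, then its parameter retains all but $\epsilon$ nats of the information in the data about the entire future. With $d$ unknown parameters and horizon $T$, that information is at most about $\frac d2\log T$ nats. An agent allowed to recompute its parameter from the full dataset needs no more memory than this.

It is natural to ask whether the same memory suffices for the incremental agents that the theorem concerns, and what is lost if it does not. We show that it does not suffice. With $T^{d/2}$ states, the best incremental agent incurs a loss of order $T^{1/(2d+3)}$. Bounded loss requires order $T^d$ states, as many as it takes to store the exact label counts.

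Our main result, Theorem 3.1, determines the whole tradeoff between memory and loss, with no logarithmic gaps. The exponent $1/(2d+3)$ comes from a conflict between two uses of memory: holding the current estimate, and accumulating evidence for a better one. Our agent makes room for the second by briefly giving up part of the first. The lower bound shows that no randomized or time-varying scheme does better.

Section 2 formulates the problem and illustrates it with a coin. Section 3 presents the main theorem, the agent, and a sketch of the lower bound. Section 4 discusses related work and Section 5 concludes. Complete proofs are in the appendices.

## 2 Sequential prediction with finite memory

### 2.1 Problem formulation

We use the sequential prediction problem of Wen et al. (2021, Section 4), without features. Labels take $d+1$ values, which we identify with $0,e_1,\dots,e_d\in\mathbb R^d$. The environment is a vector $p\in\mathbb R^d$. Given $p$, the labels $Y_1,Y_2,\dots$ are i.i.d. with mean $p$. We write $\mathbb P_p$ and $\mathbb E_p$ for conditioning on $p$, and put $p_0=1-\sum_{j\ge1}p_j$.

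The prior has a bounded density $\pi$ supported in
$$\mathcal P=\{p:p_j\ge\kappa\text{ for }j=0,\dots,d\}$$
for some $\kappa>0$. We assume that $\pi$ is Lipschitz and bounded away from zero on some open ball. Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and the prior. They may change from line to line.

An **incremental agent with $S$ states** has a parameter $\theta_t\in\{1,\dots,S\}$. It chooses $\theta_0$ independently of the environment and the labels, and then updates by
$$\theta_{t+1}\sim\mathbb P(\theta_{t+1}\in\cdot\mid\theta_t,Y_{t+1},t).\tag{1}$$
Its prediction of $Y_{t+1}$ is a distribution with mean $q_t=q_t(\theta_t)$. Updates and predictions may depend arbitrarily on $t$, so only data-dependent memory is charged.

Let $\mathcal D_t=(Y_1,\dots,Y_t)$ and $\bar p_t=\mathbb E[p\mid\mathcal D_t]$. Identifying label distributions with their means, define
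$$\ell_t=\mathbb E\big[\mathbf d_{\rm KL}(\bar p_t\,\|\,q_t)\big],\qquad L=\sum_{t=0}^{T-1}\ell_t.$$
Let $L^*(S,T)$ be the infimum of $L$ over incremental agents with $S$ states. Storing the label counts shows that $L^*(S,T)=0$ when $S\ge T^d$.

### 2.2 Retention versus memory

Theorem 4.1 of Wen et al. (2021) states that $L\le\epsilon$ implies
$$\mathbb I(Y_{t+1:T};\theta_t)\ge\mathbb I(Y_{t+1:T};\mathcal D_t)-\epsilon\qquad\text{for all }t<T.\tag{2}$$
The left side is at most $\log S$, so (2) is a lower bound on memory. However, the redundancy bound of Krichevsky and Trofimov (1981) gives, for $t\ge1$,
$$\mathbb I(Y_{t+1:T};\mathcal D_t)\le\mathbb I(p;\mathcal D_t)\le\tfrac d2\log t+C.\tag{3}$$
Thus this argument never demands more than order $T^{d/2}$ states. That many states are enough if we drop either the incremental update or the need to predict at every time.

**Proposition 2.1.**

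*(a) If $\theta_t\in\{1,\dots,S\}$ may be any function of $\mathcal D_t$, then $L\le CT/S^{2/d}$ is attainable.*

*(b) For each $t\ge1$, some incremental agent with at most $Ct^{d/2}$ states satisfies*
$$\mathbb E\Big[\mathbf d_{\rm KL}\big(\mathbb P(Y_{t+1:t+\tau}\in\cdot\mid\mathcal D_t)\,\big\|\,\mathbb P(Y_{t+1:t+\tau}\in\cdot\mid\theta_t)\big)\Big]\le C\qquad\text{for every }\tau.$$

The proof is in Appendix B.

### 2.3 A coin example

An informal calculation shows what changes when both requirements are imposed. Suppose an agent wants to estimate a coin's bias to accuracy $\delta$, for a loss of about $L=T\delta^2$. This takes $\delta^{-2}$ tosses. To find the last significant digit of the bias, it suffices to count heads modulo a constant multiple of $\delta^{-1}$. While counting, the agent must also hold its previous estimate, which has about $\delta^{-1}$ possible values. Together these take $\delta^{-2}$ states.

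Two savings are available. First, the horizon has room for $L$ counting periods. The agent can divide the possible estimates into $L$ groups and lend the counter to one group at a time. This saves a factor of $L$.

Second, while counting, the agent can coarsen its estimate to accuracy $\delta\sqrt L$. This adds only $\delta^{-2}\cdot\delta^2L=L$ to the loss, and saves a further factor of $\sqrt L$.

The result is $S\approx\delta^{-2}L^{-3/2}=T/L^{5/2}$, or $L\approx(T/S)^{2/5}$, provided $S\gtrsim1/\delta$. The next section shows that this is optimal.

## 3 The price of incremental updates

### 3.1 Relating memory to cumulative KL-divergence

**Theorem 3.1.** *There are constants $c,C>0$ such that, whenever $1\le S\le cT^d$,*
$$c\,\Phi\le L^*(S,T)\le C\,\Phi,\qquad\text{where}\quad \Phi=\frac{T}{S^{2/d}}+\Big(\frac{T^{d+1}}{S^2}\Big)^{\frac1{2d+3}}+\log\frac{T^d}{S}.$$
*The upper bound is attained by a deterministic agent that does not know $T$.*

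The three terms have different sources. The first is the cost of rounding a prediction to one of $S$ values. It dominates when $S\le T^{d(d+2)/(2d+6)}$, which for a coin means $S\le T^{3/8}$. In this range, incremental updating costs only a constant factor.

The second term is the cost of sharing memory between an estimate and a counter. It dominates from there until $S$ is within logarithmic factors of $T^{(d+1)/2}$.

The third term matters only for $d\ge2$. Once $t$ is much larger than $S^{1/d}$, the agent cannot use its observations efficiently in all $d$ directions at once. It then loses a constant each time $t$ quadruples. This term immediately gives the following.

**Corollary 3.2.** *Every incremental agent with $L\le\epsilon$ has*
$$\log S\ge d\log T-C(1+\epsilon).$$

This doubles the leading term available from (2), and exact counting matches it. Compared with Proposition 2.1(b), it says that bounded total error in marginal predictions takes twice as many bits as bounded error in joint predictions of every order at a prescribed time.

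### 3.2 An agent that forgets

Our agent works in epochs, each of which triples the resolution of its estimate. Estimates lie on the torus $(\mathbb R/\mathbb Z)^d$, with distance $\|\cdot\|$. To *predict $x$* means to take the representative of $x$ in $[0,1)^d$ and project it onto $\mathcal P$.

Fix $m\ge1$. Let $h_i=3^{i-m}$ and $\mathbb T_m=(h_0\mathbb Z/\mathbb Z)^d$. Each coordinate of a point in $\mathbb T_m$ has a unique expansion $\sum_{i=0}^{m-1}a_ih_i$ with digits $a_i\in\{-1,0,1\}$. *Erasing* the digits of index less than $u$ means setting them to zero. It moves each coordinate by at most $h_u/2$.

The agent builds each coordinate of the new estimate as a decreasing sequence of cosets $\Gamma_i$ of $h_i\mathbb Z$ in $h_0\mathbb Z$. Specifying $\Gamma_i$ amounts to specifying the $i$ least significant digits.

---

**Algorithm 1: One epoch**

**Input:** integers $m\ge1$, $0\le g\le m$ and $w\ge0$; a length $n$; an old estimate $x\in\mathbb T_m$.

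**Parameters:** $u_i=i+\max\{w-\lfloor i/d\rfloor,-1\}$ and $n_i=24(i+1)9^{m-i}$.

1. The $g$ leading digits of each coordinate place $x$ in one of $3^{dg}$ groups. The groups receive consecutive turns of equal length. Hold and predict $x$ until its group's turn.
2. In that turn, set $\Gamma_0=h_0\mathbb Z$ in each coordinate. For stages $i=0,\dots,m-1$:
   - Erase the old digits of index less than $u_i$, leaving $z_i$. Call $z_i$, together with the $d$ cosets $\Gamma_i$, the *record*.
   - Throughout the stage, predict in each coordinate a point of $\Gamma_i$ nearest to $z_i$.
   - The group's possible records are divided in advance into $i+1$ classes, as evenly as possible. The stage has one slot of $dn_i$ steps for each class. Use only the slot of the current record.
   - In that slot, process the coordinates one after another. For each, sum that coordinate of $n_i$ labels modulo $n_ih_{i+1}$. Set $\Gamma_{i+1}=y_i+h_{i+1}\mathbb Z$, where $y_i$ is the point of $\Gamma_i$ nearest to the sample mean, with ties broken upward.
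3. The cosets $\Gamma_m$ form a point $x'\in\mathbb T_m$. Hold and predict $x'$ until the $n$ steps are over.

---

The modular sum determines the sample mean modulo $h_{i+1}$, and hence determines $\Gamma_{i+1}$. The sequence $u_i$ is nondecreasing, so an erased digit is never needed again.

**Lemma 3.3.** *There is a constant $C_0$ such that Algorithm 1 can be run for any $n\ge C_03^{dg}9^m$ with at most*
$$C_0\big(3^{dm}+3^{(d+1)m-d(g+w)}\big)$$
*states. For all $p\in\mathcal P$ and $x\in\mathbb T_m$, its output $x'$ and its $n$ predicted points $\hat x_t$ satisfy*
$$\mathbb E_p\|x'-p\|^2\le C9^{-m},\qquad \sum_t\mathbb E_p\|\hat x_t-p\|^2\le Cn\big(\|x-p\|^2+9^{-m}\big)+C9^w.$$

The parameters $g$ and $w$ implement the two savings of Section 2.3. Appendix C proves the lemma and deduces the upper bound in Theorem 3.1.

### 3.3 Proof sketch for the lower bound

Fix $p$ and an agent. Let $\zeta_t=\zeta(Y_t)$ have mean zero under $\mathbb P_p$, and put
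$$\Sigma_t=\zeta_1+\dots+\zeta_t,\qquad Z_t=\mathbb E_p[\Sigma_t\mid\theta_t].$$
By (1), $\mathbb E_p[\Sigma_{t+1}\mid\theta_t,Y_{t+1},\theta_{t+1}]=Z_t+\zeta_{t+1}$. Therefore
$$Z_{t+1}=\mathbb E_p[Z_t+\zeta_{t+1}\mid\theta_{t+1}].\tag{4}$$
For arbitrary sets of states $G_t$ and a set of times $I$, define
$$W_I=\sum_{t\in I}|G_t|,\qquad N_I=\sum_{t\in I}\mathbb P_p(\theta_t\notin G_t).$$
The next two lemmas limit what an agent can learn if it usually stays in small sets. Neither restricts the number of states outside those sets.

**Lemma 3.4.** *If $\zeta$ is real-valued, $|\zeta|\le1$ and $I=\{0,\dots,n-1\}$, then*
$$\mathbb E_pZ_n^2\le2N_I+6W_I^{2/3}.$$

**Lemma 3.5.** *Suppose $\zeta$ is $\mathbb R^d$-valued, has identity covariance, and satisfies $|\zeta|\le b$. There are $\eta>0$ and $n_0$, depending only on $d$ and $b$, such that for even $n\ge n_0$ and $I=\{n/2,\dots,n\}$,*
$$\frac{\mathbb E_p|\Sigma_n-Z_n|^2}{n}+\frac{N_I}{n}+\frac{W_I}{n^{1+d/2}}\ge\eta.$$

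We apply these lemmas with $G_t$ equal to the set of states whose prediction is within $r$ of $p$. On average over the prior, there are $O(Sr^d)$ such states. An agent with loss $L$ spends only $O((1+L)/r^2)$ steps elsewhere.

Taking $\zeta$ to be a multiple of the score, Lemma 3.4 bounds the Fisher information of $\theta_t$. With $\Lambda=1+L$, the van Trees inequality then gives
$$\frac T\Lambda\lesssim1+\frac{\Lambda}{r^2}+(TSr^d)^{2/3}.$$
Choosing $r\asymp\Lambda/\sqrt T$ yields the middle term of $\Phi$. This radius is the accuracy to which the agent of Section 2.3 coarsens its estimate. Lemma 3.5, applied at times $n=4^k$, yields the logarithmic term. Appendix D gives the details.

## 4 Related work

The model and the retention bound (2) are due to Wen et al. (2021). Hayashi and Tan (2018) showed that approximate sufficient statistics need only $\frac d2\log n$ nats, against $d\log n$ for exact ones. Their encoder sees the whole sample. Corollary 3.2 shows that this saving disappears when the statistic must be updated incrementally and used for prediction throughout.

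Learning with finitely many states goes back to Cover (1969) and Hellman and Cover (1970); see the survey by Berg et al. (2024). For time-invariant machines, Leighton and Rivest (1986) showed that the optimal limiting squared error for a coin's bias is of order $1/S$. Meron and Feder (2004) studied the corresponding prediction problem for individual sequences. Lower bounds for time-invariant machines do not apply to (1), where updates may depend on time.

For time-varying updates, Braverman, Garg and Woodruff (2020) proved that approximating the majority of $n$ random bits takes $\Omega(\log n)$ bits. Braverman, Garg and Zamir (2021) showed that bias $n^{-1/3}$ is the threshold below which testing a coin requires polynomially many states. Wu, Wang and Deng (2026) study tradeoffs between states and samples in streaming mean estimation, and also use the clock to schedule a shared workspace. These results evaluate a final output. Here every prediction is scored, and to our knowledge the resulting tradeoff was not known even for a coin.

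Several of our tools have clear precedents:

- Lemma 3.4 adapts the domination and energy arguments of Paterson et al. (2009) for the maximum overhang problem. With $N_I=0$, it is a Fisher-information form of the $n^{-1/3}$ barrier of Braverman, Garg and Zamir. The term $N_I$ is what lets us apply it to prediction.
- Lemma 3.5 combines a weak-type singular integral estimate with positivity, an idea used by Allard (1986) and by De Philippis and Rindler (2016).
- Learning digits from least to most significant is familiar from phase estimation (Kitaev, 1995). Decoding a coset with the help of a coarse estimate is familiar from nested lattice coding (Zamir et al., 2002).

## 5 Conclusion

We have determined, up to constants, how well an incremental agent with a given number of states can predict categorical labels. The information it must retain about joint distributions accounts for only half of the memory needed for bounded loss. With less memory, an order-optimal agent alternates between predicting accurately and giving up accuracy to make room for learning.

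Our results fix $d$ and keep label probabilities away from zero. They do not cover growing dimension, models with features, or bandit feedback.

# Appendices

## A Basic estimates

Pinsker's inequality gives $\mathbf d_{\rm KL}(p\|q)\ge\frac12|p-q|^2$. For $q\in\mathcal P$, comparison with the $\chi^2$-divergence gives $\mathbf d_{\rm KL}(p\|q)\le C|p-q|^2$. Since $\mathbb E[p\mid\mathcal D_t,\theta_t]=\bar p_t$,
$$\mathbb E|p-q_t|^2=\mathbb E|p-\bar p_t|^2+\mathbb E|\bar p_t-q_t|^2,\qquad\mathbb E|\bar p_t-q_t|^2\le2\ell_t.\tag{5}$$

Suppose the agent predicts a point $\hat x_t$ of the torus. Each coordinate of $p$ lies in $[\kappa,1-\kappa]$, and projection onto the convex set $\mathcal P$ is nonexpansive. Hence $|q_t-p|\le\|\hat x_t-p\|/\kappa$, and (5) gives
$$\ell_t\le C\,\mathbb E\|\hat x_t-p\|^2.\tag{6}$$

For $t\ge1$, let $\bar Y_t$ be the sample mean. We have $\bar p_t-\bar Y_t=\mathbb E[p-\bar Y_t\mid\mathcal D_t]$, so Jensen's inequality gives
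$$\mathbb E|\bar p_t-p|^4\le16\,\mathbb E|\bar Y_t-p|^4\le C/t^2.\tag{7}$$

Fix a closed cube $B$ inside the open ball on which $\pi$ is Lipschitz and bounded below.

**Lemma A.1.** $\mathbb E\big[|\bar p_t-\bar Y_t|^2\,\mathbf 1\{p\in B\}\big]\le C/t^2$.

*Proof.* We may assume $t$ is large. Let $\tilde{\mathbb E}$ average over $u$ drawn from the Dirichlet posterior associated with the uniform prior on the simplex, and let $\tilde p=\tilde{\mathbb E}u$. The Dirichlet moment formulas give $|\tilde p-\bar Y_t|\le C/t$ and $\tilde{\mathbb E}|u-\tilde p|^2\le1/t$. By Bayes' rule,
$$\bar p_t-\tilde p=\frac{\tilde{\mathbb E}[(u-\tilde p)(\pi(u)-\pi(\tilde p))]}{\tilde{\mathbb E}\,\pi(u)}.$$

Let $B'$ be a compact neighborhood of $B$ inside the ball. If $\tilde p\in B'$, then $|\pi(u)-\pi(\tilde p)|\le C|u-\tilde p|$ for every $u$, since $\pi$ is Lipschitz in the ball and bounded outside it. The numerator then has norm at most $C/t$, and the denominator is at least $\pi(\tilde p)-C/\sqrt t\ge c$.

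Finally, for $p\in B$, the fourth moment bound on $\bar Y_t$ gives $\mathbb P_p(\tilde p\notin B')\le C/t^2$. ∎

## B Proof for Proposition 2.1

For (a), round $\bar p_t$ to a net of $\mathcal P$ with at most $S$ points and covering radius $CS^{-1/d}$. Then $\ell_t\le CS^{-2/d}$.

For (b), future labels are independent of $(\mathcal D_t,\theta_t)$ given $p$. The expected divergence therefore equals
$$\mathbb I(Y_{t+1:t+\tau};\mathcal D_t\mid\theta_t)\le\mathbb I(p;\mathcal D_t\mid\theta_t)=\mathbb I(p;\mathcal D_t)-\mathbb I(p;\theta_t).$$
If $t<9C_0$, a single state suffices by (3).

Otherwise let $m$ be the largest integer with $C_09^m\le t$. Run Algorithm 1 with $g=0$, $w=m$, $n=t$ and $x=0$. By Lemma 3.3, it uses at most $Ct^{d/2}$ states and yields an estimate of $p$ with mean squared error at most $C/t$.

The Gaussian maximum entropy bound shows that the differential entropy of $p$ given $\theta_t$ is at most $-\frac d2\log t+C$. The differential entropy of $p$ is at least $-\log\sup\pi$. Thus $\mathbb I(p;\theta_t)\ge\frac d2\log t-C$, and (3) completes the proof. ∎

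## C Proof for Theorem 3.1: upper bound

### C.1 Proof for Lemma 3.3

**Time.** One turn lasts
$$\sum_{i<m}d(i+1)n_i=24d\,9^m\sum_{i<m}(i+1)^29^{-i}\le C9^m$$
steps, and there are $3^{dg}$ turns.

**States.** Outside its turn, the agent stores a point of $\mathbb T_m$ and a flag saying whether the turn has occurred. This takes $2\cdot3^{dm}$ states.

The time determines the active group, stage, slot and coordinate. In stage $i$, the active group has
$$K_i=3^{d(m-g-u_i)_+}\,3^{di}$$
possible records. Since $K_i\ge i+1$, each class has at most $2K_i/(i+1)$ records. Only the class being served needs a counter, whose modulus is the integer $n_ih_{i+1}=72(i+1)3^{m-i}$. The digits found during the stage contribute a factor of at most $3^d$. The active group therefore uses at most $CK_i3^{m-i}$ states.

If $u_i\ge m-g$, then $K_i3^{m-i}=3^{di+m-i}\le3^{dm}$. Otherwise, the inequality $u_i-i\ge w-i/d$ gives
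$$K_i3^{m-i}\le3^{d(m-g-w)+i}\,3^{m-i}=3^{(d+1)m-d(g+w)}.$$

**Accuracy of the cosets.** Fix a coordinate and suppress its index. Let $\varepsilon_i=\operatorname{dist}(p,\Gamma_i)$. Say that stage $k$ *fails* if its sample mean differs from $p$ by at least $h_k/4$. The slot used in a stage is determined before that stage begins, so its labels are i.i.d. given the past. By Hoeffding's inequality, stage $k$ fails with probability at most
$$2e^{-n_kh_k^2/8}=2e^{-3(k+1)}.$$

Let $k$ be the last failure among stages $0,\dots,i-1$, with $k=-1$ if there is none. We claim that $\varepsilon_i\le h_{k+1}$. This is immediate if $k=i-1$, because $\Gamma_i$ has spacing $h_i$.

Otherwise stage $k+1$ succeeds, so $|y_{k+1}-p|<3h_{k+1}/4$. At every stage $l$ with $k+1<l<i$, both $y_{k+1}$ and the sample mean are at distance less than $h_l/4$ from $p$. By induction on $l$, the point $y_{k+1}$ belongs to $\Gamma_l$ and is its nearest point to the sample mean. Hence $y_{k+1}\in\Gamma_i$, which proves the claim.

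Since $e^3>9$, it follows that
$$\mathbb E_p\varepsilon_i^2\le h_0^2\Big(1+2\sum_{k\ge0}9^{k+1}e^{-3(k+1)}\Big)\le C9^{-m}\qquad(0\le i\le m).\tag{8}$$
The case $i=m$ is the required bound on $x'$.

**Accuracy of the predictions.** Continue with one coordinate. Let $\hat x$ be the prediction in stage $i$, and let $v$ be a point of $\Gamma_i$ nearest to $p$. Since $\hat x$ is a point of $\Gamma_i$ nearest to $z_i$,
$$\|\hat x-v\|\le2\|v-z_i\|\le2\varepsilon_i+2\|x-p\|+h_{u_i}.$$
If $u_i=i-1$ and $\hat x\ne v$ on the torus, then $h_{u_i}=h_i/3\le\|\hat x-v\|/3$, so the last term can be absorbed into the left side. In all cases,
$$\|\hat x-p\|\le4\varepsilon_i+3\|x-p\|+h_{u_i}\mathbf 1\{u_i\ge i\}.$$

By (8), the first two terms contribute at most $Cn(9^{-m}+\|x-p\|^2)$ to the total expected squared error. So do the steps outside the turn. The last term contributes at most
$$C\sum_{i:\,u_i\ge i}(i+1)n_ih_{u_i}^2\le C\sum_{i\ge0}(i+1)^2\,9^{w-\lfloor i/d\rfloor}\le C9^w.\qquad∎$$

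### C.2 Assembling the epochs

If $S$ is below any fixed constant, a constant prediction in $\mathcal P$ has loss $O(T/S^{2/d})$. So assume $S$ is large.

The agent first stores exact counts and predicts $\bar p_t$, at no loss, until time $t_0=\lfloor S^{1/d}\rfloor-1$. Let $m_0$ be the largest integer with $9^{m_0}\le t_0$. As part of its update at time $t_0$, the agent rounds $\bar Y_{t_0}$ to $\mathbb T_{m_0}$. The result has mean squared error at most $C9^{-m_0}$.

Put $S'=S/(2\cdot9^dC_0)$, and let $m_1$ be the largest integer with $3^{dm_1}\le S'$. For large $S$ we have $1\le m_0<m_1$. The agent runs epochs $m=m_0+1,\dots,m_1$, each starting from the previous estimate in $\mathbb T_{m-1}\subset\mathbb T_m$. Epoch $m$ uses
$$\lambda_m=\max\Big\{1,\big(3^{(d+1)m}/S'\big)^{\frac2{d+2}}\Big\},$$
$$g=\lfloor\tfrac1d\log_3\lambda_m\rfloor,\qquad w=\lfloor\tfrac12\log_3\lambda_m\rfloor,\qquad n=\lceil C_0\lambda_m9^m\rceil.$$

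These choices are admissible. Since $3^{dm}\le S'$, we have $\lambda_m\le3^m$ and so $g\le m$. Also $3^{dg}\le\lambda_m$, so $n$ is long enough. Finally,
$$3^{d(g+w)}\ge9^{-d}\lambda_m^{1+d/2}\ge9^{-d}3^{(d+1)m}/S',$$
so the epoch uses at most $C_0(1+9^d)S'\le S$ states.

The output bound in Lemma 3.3 does not depend on the input. Every epoch therefore starts with mean squared error at most $C9^{-m}$. By that lemma and (6), epoch $m$ has loss at most $C\lambda_m$.

After epoch $m_1$, the agent keeps its estimate forever. This adds at most $CT9^{-m_1}\le CT/S^{2/d}$ to the loss.

Every epoch that begins before time $T$ satisfies
$$\lambda_m9^m\le CT.\tag{9}$$
For the first epoch, $9^m\le9S^{1/d}\le9T$, and $3^{(d+1)m}\le9^{dm}\le CS$ gives $\lambda_m\le C$. For later epochs, (9) holds because the preceding epoch was completed and $\lambda_m\le9\lambda_{m-1}$.

Since $9^{m_0}\ge cS^{1/d}$, (9) shows that at most $C+C\log(T^d/S)$ epochs begin. This bounds the total loss of the epochs with $\lambda_m=1$, up to a constant factor.

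The values $\lambda_m>1$ form a geometric progression, so their sum is at most a constant times the last one. By (9), each satisfies
$$\lambda_m^{d+2}=\frac{9^{(d+1)m}}{S'^2}\le\frac{C\,(T/\lambda_m)^{d+1}}{S^2}.$$
Hence $\lambda_m\le C(T^{d+1}/S^2)^{1/(2d+3)}$. Adding the contributions gives $L\le C\Phi$, because $\log(T^d/S)\ge1$ in the stated range. ∎

## D Proof for Theorem 3.1: lower bound

### D.1 Proof for Lemma 3.4

For functions on $\mathbb Z$, write $Df(x)=\frac12(f(x+1)+f(x-1))-f(x)$. Define
$$U_t(x)=\mathbb E_p|Z_t-x|,\qquad\mu_t(x)=DU_t(x)=\mathbb E_p(1-|Z_t-x|)_+.$$
The variable $\zeta_{t+1}$ is independent of $Z_t$, has mean zero, and lies in $[-1,1]$. By (4) and convexity,
$$U_{t+1}(x)\le\mathbb E_p|Z_t+\zeta_{t+1}-x|\le\tfrac12\big(U_t(x+1)+U_t(x-1)\big)=U_t(x)+\mu_t(x).\tag{10}$$

**A dominating process.** Let $\nu_0$ be the unit mass at $0$, and put
$$f_t=\min(\nu_t,\mu_t),\qquad\nu_{t+1}=\nu_t+Df_t.$$
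This step removes mass $f_t(x)$ from each integer $x$ and gives half to each neighbor. Thus each $\nu_t$ is a finitely supported probability distribution with mean zero. Its potential $V_t(x)=\sum_y\nu_t(y)|y-x|$ satisfies $DV_t=\nu_t$ and $V_{t+1}=V_t+f_t$ on $\mathbb Z$.

We claim that $U_t\le V_t$ on $\mathbb Z$. They agree at $t=0$. If the claim holds at time $t$, the last two expressions in (10) give, respectively, $U_{t+1}\le V_t+\nu_t$ and $U_{t+1}\le V_t+\mu_t$. Hence $U_{t+1}\le V_t+f_t=V_{t+1}$.

The inequality extends to $\mathbb R$, since $U_t$ is convex and $V_t$ is linear between integers. Every bounded mean-zero variable $Z$ satisfies $\mathbb EZ^2=\int(\mathbb E|Z-x|-|x|)\,dx$. Therefore
$$\mathbb E_pZ_n^2\le M:=\sum_xx^2\nu_n(x)=\sum_{t<n}\sum_xf_t(x).$$

**An energy bound.** Let $\mathcal E_t=\langle\nu_t,V_t\rangle$, the mean distance between two independent samples from $\nu_t$. Then $\mathcal E_0=0$ and $\mathcal E_n\le\sqrt{2M}$. Summation by parts gives
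$$\mathcal E_{t+1}-\mathcal E_t=\langle\nu_{t+1},f_t\rangle+\langle Df_t,V_t\rangle=\langle\nu_{t+1}+\nu_t,f_t\rangle\ge\sum_xf_t(x)^2.$$
Thus $\sum_{t<n}\sum_xf_t(x)^2\le\sqrt{2M}$.

Let $A_t$ be the set of integers at distance less than $1$ from a value that $Z_t$ takes on $\{\theta_t\in G_t\}$. Then $|A_t|\le2|G_t|$. Since $\sum_x(1-|z-x|)_+=1$ for every real $z$,
$$\sum_{x\notin A_t}f_t(x)\le\sum_{x\notin A_t}\mu_t(x)\le\mathbb P_p(\theta_t\notin G_t).$$
Applying Cauchy–Schwarz to the remaining terms gives
$$M\le N_I+(2W_I)^{1/2}(2M)^{1/4}.$$
Either $M\le2N_I$, or this inequality gives $M\le2^{7/3}W_I^{2/3}\le6W_I^{2/3}$. ∎

### D.2 Proof for Lemma 3.5

Let $k_s$ be the centered Gaussian density on $\mathbb R^d$ with covariance $s$ times the identity. For a compactly supported function $f(s,x)$ whose $x$-derivatives up to order two are bounded, put
$$\mathcal T_{ij}f(s,\cdot)=\int_0^s\partial_i\partial_j\big(k_{s-u}*f(u,\cdot)\big)\,du.$$
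We use the weak-type estimate for parabolic singular integrals (Fabes and Rivière, 1966; see also Stein, 1993, Chapter I, §5). It states that for every $\alpha>0$,
$$\operatorname{vol}\{(s,x):|\mathcal T_{ij}f(s,x)|>\alpha\}\le C_d\,\|f\|_{L^1(\mathbb R_+\times\mathbb R^d)}/\alpha.\tag{11}$$
Constants in this proof depend only on $d$ and $b$.

Put $\xi_{t+1}=Z_t+\zeta_{t+1}-Z_{t+1}$. By (4), $\mathbb E_p[\xi_{t+1}\mid\theta_{t+1}]=0$. Hence $\mathbb E_p|Z_t|^2+d=\mathbb E_p|Z_{t+1}|^2+\mathbb E_p|\xi_{t+1}|^2$, and
$$R_n:=\mathbb E_p|\Sigma_n-Z_n|^2=dn-\mathbb E_p|Z_n|^2=\sum_{t=1}^n\mathbb E_p|\xi_t|^2.\tag{12}$$

**An approximate heat equation.** Fix a smooth probability density supported in the unit ball. Let $\varphi$ be its rescaling to the ball of radius $\sigma\ge1$, where $\sigma$ will be chosen below. Then $\|\varphi(\cdot-v)-\varphi\|_1\le C|v|/\sigma$. Define $\rho_t(x)=\mathbb E_p\varphi(x-Z_t)$.

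Expand both sides of
$$\mathbb E_p\varphi(x-Z_t-\zeta_{t+1})=\mathbb E_p\varphi(x-Z_{t+1}-\xi_{t+1})$$
by Taylor's formula, about $x-Z_t$ and $x-Z_{t+1}$ respectively. Both first-order terms have mean zero. This leaves
$$\rho_{t+1}-\rho_t=\sum_{i,j}\partial_i\partial_j(F_t^{ij}-H_t^{ij}),$$
where
$$F_t^{ij}(x)=\mathbb E_p\int_0^1(1-u)\,\zeta_{t+1}^i\zeta_{t+1}^j\,\varphi(x-Z_t-u\zeta_{t+1})\,du,$$
$$H_t^{ij}(x)=\mathbb E_p\int_0^1(1-u)\,\xi_{t+1}^i\xi_{t+1}^j\,\varphi(x-Z_{t+1}-u\xi_{t+1})\,du.$$

Because $\zeta_{t+1}$ is bounded, is independent of $Z_t$, and has identity covariance,
$$\|F_t^{ij}-\tfrac12\delta_{ij}\rho_t\|_1\le C/\sigma.$$
We also have $\|H_t^{ij}\|_1\le\mathbb E_p|\xi_{t+1}|^2$ and
$$\|\rho_{t+1}-\rho_t\|_1\le\frac C\sigma\,\mathbb E_p|\zeta_{t+1}-\xi_{t+1}|\le\frac C\sigma+C\,\mathbb E_p|\xi_{t+1}|^2.$$

Let $\rho(s,x)$ interpolate the functions $\rho_t$ linearly in time. For $t<s<t+1\le n$, set $f^{ij}(s,\cdot)=F_t^{ij}-H_t^{ij}-\frac12\delta_{ij}\rho(s,\cdot)$, and set $f^{ij}=0$ for $s>n$. On $[0,n]$ we then have
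$$\partial_s\rho-\tfrac12\Delta\rho=\sum_{i,j}\partial_i\partial_jf^{ij},\qquad\sum_{i,j}\|f^{ij}\|_1\le C(n/\sigma+R_n).$$
All these functions are smooth and compactly supported in $x$. Duhamel's formula gives
$$\rho(s,\cdot)=k_s*\varphi+\sum_{i,j}\mathcal T_{ij}f^{ij}(s,\cdot).$$

**The mass must spread.** Let $Q=[n/2,n]\times\{|x|\le\sqrt n\}$, whose volume is a constant times $n^{1+d/2}$. If $n\ge\sigma^2$, then $k_s*\varphi\ge2an^{-d/2}$ on $Q$, for some $a>0$ depending only on $d$. By (11),
$$\operatorname{vol}\{(s,x)\in Q:\rho(s,x)<an^{-d/2}\}\le C\Big(\frac1\sigma+\frac{R_n}n\Big)\operatorname{vol}Q.\tag{13}$$
Fix $\sigma$ so that $C/\sigma\le1/6$ in (13), and set $n_0=\sigma^2$.

Suppose the sum in the lemma is less than $\eta$. For small $\eta$, the set in (13) occupies at most a third of $Q$.

Split $\rho=\rho'+\rho''$, where $\rho'$ interpolates $\mathbb E_p[\varphi(x-Z_t)\mathbf 1\{\theta_t\in G_t\}]$. The support of $\rho'$ in $Q$ has volume at most $C\sigma^dW_I$. For small $\eta$, this is also at most a third of the volume of $Q$.

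On the rest of $Q$ we have $\rho''\ge an^{-d/2}$. Consequently,
$$N_I\ge\int_Q\rho''\ge\tfrac13an^{-d/2}\operatorname{vol}Q\ge cn.$$
For small $\eta$, this contradicts $N_I<\eta n$. ∎

### D.3 From the lemmas to the loss

Fix an agent with $S$ states. For $r>0$, take $G_t=\{s:|q_t(s)-p|\le r\}$. Then $W_I$ and $N_I$ are functions of $p$. We claim that
$$\mathbb E W_I\le C|I|Sr^d,\qquad\mathbb E N_I\le\frac C{r^2}\Big(1+\sum_{t\in I}\ell_t\Big).\tag{14}$$
The first bound holds because $\pi$ is bounded. For the second, we may assume $r\le2$, since otherwise $N_I=0$. By (5), (7) and Markov's inequality,
$$\mathbb P(|q_t-p|>r)\le\frac{8\ell_t}{r^2}+\min\Big\{1,\frac C{t^2r^4}\Big\}.$$
The last term sums over $t\ge0$ to at most $C/r^2$, which proves (14).

**The logarithmic term.** Let $n\ge n_0$ be even with $2n\le T$, and put $L_n=\sum_{t=n/2}^{2n-1}\ell_t$. For $p\in B$, take $\zeta(y)=\operatorname{Cov}_p(Y_1)^{-1/2}(y-p)$. The matrix here is bounded uniformly over $\mathcal P$.

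Choose $t\in[n,2n)$ with $\ell_t\le L_n/n$. For fixed $p$, the vector $t\operatorname{Cov}_p(Y_1)^{-1/2}(q_t-p)$ is a function of $\theta_t$, so it approximates $\Sigma_t$ no better than $Z_t$ does. Together with (12), this gives
$$R_n\le R_t\le Ct^2\,\mathbb E_p|\bar Y_t-q_t|^2.$$
By (5) and Lemma A.1, $\mathbb E[R_n\mathbf 1\{p\in B\}]\le C(nL_n+1)$.

Take $r=A/\sqrt n$ with $A\ge1$. Integrating Lemma 3.5 against the prior over $B$ and using (14), we obtain
$$\eta\,\mathbb P(p\in B)\le C\Big(L_n+\frac1n+\frac1{A^2}+\frac{A^dS}{n^d}\Big).$$
Choose $A$ large, and then a constant $C_1$ large. It follows that $L_n\ge c$ for every even $n$ with $C_1S^{1/d}\le n\le T/2$.

The windows $[n/2,2n)$ with $n=4^k$ are disjoint. If $S\le cT^d$ for a small enough $c$, summing over these windows gives
$$L\ge c\log(T^d/S).\tag{15}$$
In particular, $\Lambda:=1+L\le CL$. It remains to bound $\Lambda$ below by constant multiples of the other two terms.

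**The rounding term.** Choose $t\in[T/2,T)$ with $\ell_t\le3L/T$. By (5) and (7),
$$\mathbb E|q_t-p|^2\le C\Lambda/T.\tag{16}$$
Also $\mathbb P(|q_t-p|\le r)\le\mathbb E|G_t|\le CSr^d$, which is at most $1/2$ for $r=cS^{-1/d}$. The left side of (16) is therefore at least $cS^{-2/d}$, and
$$\Lambda\ge cT/S^{2/d}.\tag{17}$$

**The middle term.** Keep the same $t$. Let $J(p)$ be the Fisher information of $\theta_t$ about $p_1$, with $p_2,\dots,p_d$ held fixed. The score of one label is
$$\frac{\mathbf 1\{y=e_1\}}{p_1}-\frac{\mathbf 1\{y=0\}}{p_0}.$$
Let $\zeta$ be $\kappa$ times this score, so that $|\zeta|\le1$. The score of $\theta_t$ is the conditional expectation of the score of $\mathcal D_t$. Hence $J(p)=\kappa^{-2}\mathbb E_pZ_t^2$. With $I=\{0,\dots,t-1\}$, Lemma 3.4, Jensen's inequality and (14) give, for every $r>0$,
$$\mathbb E J(p)\le C\Big(\frac\Lambda{r^2}+(TSr^d)^{2/3}\Big).\tag{18}$$

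We now use the van Trees inequality (Gill and Levit, 1995). For a scalar parameter with a continuously differentiable prior density that vanishes at the ends of its interval, it bounds the Bayes squared error below by the reciprocal of the sum of the mean Fisher information and the Fisher information of the prior. Its regularity conditions on the model hold here, since each $\mathbb P_p(\theta_t=s)$ is a polynomial that is either positive on $\mathcal P$ or identically zero.

Let $\psi$ be a product of squared-cosine densities on the sides of $B$. Apply the inequality in $p_1$, and average over the other coordinates using Jensen's inequality. This gives
$$\int\mathbb E_p|q_t-p|^2\,\psi(p)\,dp\ge\Big(C+\int J(p)\,\psi(p)\,dp\Big)^{-1}.$$
Since $\psi\le C\pi$, combining this with (16) and (18) yields a constant $C_2$ such that
$$\frac T\Lambda\le C_2\Big(1+\frac\Lambda{r^2}+(TSr^d)^{2/3}\Big)\qquad\text{for every }r>0.$$

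Choose $r^2=3C_2\Lambda^2/T$, so that $C_2\Lambda/r^2=T/(3\Lambda)$. Then either $\Lambda\ge T/(3C_2)$, or
$$(T/\Lambda)^{3/2}\le CTSr^d\le CS\Lambda^dT^{1-d/2}.$$
In both cases,
$$\Lambda\ge c\Big(\frac{T^{d+1}}{S^2}\Big)^{\frac1{2d+3}}.\tag{19}$$

Inequalities (15), (17) and (19), together with $\Lambda\le CL$, give $L\ge c\,\Phi$. This completes the proof of Theorem 3.1. ∎
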